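\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Vc}{\mathcal{V}_{cut}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1:}\ }
\newcommand{\done}{\hfill$\blacksquare$\par\medskip}

\title{\LARGE\bf Stable Observability Blocking in Synchronization Networks\\ Using Only the States of the Actuated Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study static feedback that makes a strongly connected linear synchronization network unobservable from a set of measurement nodes, while reading only the states of the nodes that it actuates. Suppose that $\kappa$ vertices separate the actuation nodes from the measurement nodes. We first show that $\kappa+1$ actuation nodes suffice to block observability with an asymptotically stable closed loop or, at sufficiently high gain, with a synchronizing one. With $\kappa+2$ actuation nodes the consensus value is retained too, and an undirected network loses none of its convergence rate. No controllability or spectral assumption is needed, although the hidden mode must decay faster than a threshold. Next, we show that both counts are optimal in the worst case, even for full-state feedback, and that static regional feedback cannot in general retain the whole open-loop spectrum. Finally, we remove the threshold when the cutset and its actuated side can be read. Two examples illustrate the designs.
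\end{abstract}

\section{Introduction}

An intruder who records the states of a few nodes in a dynamical network can often reconstruct the states of all the others. Al Maruf and Roy \cite{AR} proposed that the network operator prevent this by feedback, and developed such \emph{observability-blocking} controllers for linear synchronization processes. For a controllable network with $m$ measurement nodes, they showed that full-state feedback at $m+2$ nodes blocks observability and retains every eigenvalue. They also showed that $m$ can be replaced by the size of a vertex-cutset between the actuation and measurement nodes, and that one actuator can be saved when the eigenvalues are real.

An operator seldom knows the full state, and with less information the main difficulty is stability. The final result of \cite{AR}, its Theorem~6, addresses this with regional feedback. It requires a cutset that separates the actuators from the measurement nodes \emph{and from every node that the operator cannot read}. It then uses two more actuators than the cutset has vertices, assumes that the accessible region is controllable, and feeds back the states of that region at high gain. The number of actuators is thus tied to the boundary of the accessible region, which can be large even when a single node is measured.

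Here we show that no accessible region is needed beyond the actuation nodes themselves. We call such feedback \emph{collocated}. Let the network be strongly connected, with $q$ actuation nodes, and let $\kappa$ be the size of any cutset between the actuation and measurement nodes. One can always take $\kappa=m$. Our contributions are the following.

\begin{itemize}
\item If $q\ge\kappa+1$, static collocated feedback hides $q-\kappa$ modes and makes the network asymptotically stable (Theorem~1). Controllability is not assumed. The hidden modes can be given any decay rate above twice the largest weighted in-degree, and the gains are of the order of that rate.

\item With the same number of actuators and a sufficiently high decay rate, the closed loop can instead be made to synchronize (Theorem~2). One more actuator retains the consensus value, at the decay rates of Theorem~1. Further actuators retain further prescribed modes. In an undirected network the open- and closed-loop eigenvalues of this last design interlace (Theorem~3).

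\item The counts $\kappa+1$ and $\kappa+2$ are optimal in the worst case, even for full-state feedback (Theorem~4). On some networks of arbitrary size, a blocking collocated gain retains at most $2q$ eigenvalues, so the spectral guarantee of the full-state design cannot be carried over (Theorem~5).

\item If the cutset and its actuated side can be read, any positive decay rate is allowed. Such regional feedback can hide every subspace supported on that side that full-state feedback can hide under the same stability or synchronization requirement (Theorem~6).
\end{itemize}

The closest later work is that of Moreno and Al Maruf \cite{MA}, who also consider partial measurements. Their static output feedback assumes distinct eigenvalues, controllability and a rank condition. It retains as many eigenvalues as there are sensors but, as they point out, may destabilize the network. Their observer-based designs retain all eigenvalues, at the cost of a dynamic model of the entire network in the controller. Full-state blocking has been extended to higher-order integrator networks \cite{TA} and to power networks \cite{AA}. Unobservability can also be induced by changing edge weights throughout a network \cite{Bianchin,Li}, and \cite{Li} gives conditions under which this retains consensus. The disturbance-decoupling designs of \cite{LA,LLA} use sparse output feedback, but they place the actuators on a cutset and cancel the edges that enter it. In our problem the actuator locations are given.

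Several of our tools are classical. The candidate hidden vectors are those of eigenstructure assignment \cite{Moore} and geometric control \cite{Wonham}. Their connection with cutsets is taken from \cite{AR}; see also \cite{PBB}. Our contribution is the construction of gains that assign these vectors using very few states and provably keep the remaining modes stable.

Section II states the problem and Section III collects standard facts. Section IV contains the designs and the lower bounds. Sections V and VI give examples and conclusions.

\section{Problem Formulation}

Consider a strongly connected digraph on $\cV=\{1,\dots,n\}$, $n\ge2$. Let $a_{ik}>0$ be the weight of the edge from $k$ to $i$, and put $a_{ik}=0$ if there is no such edge or if $i=k$. The Laplacian $L$ is defined by $(Lx)_i=\sum_k a_{ik}(x_i-x_k)$. A set $\cA$ of $q\ge1$ actuation nodes and a set $\cS$ of $m\ge1$ measurement nodes are given, and they may overlap. The model is
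\begin{equation}
\dot x=-Lx+Bu,\qquad y=Cx,
\end{equation}
where $B$ has as columns the coordinate vectors $e_i$, $i\in\cA$, and $C$ has rows $e_i^T$, $i\in\cS$. All feedback in this paper is static and real: $u=-Fx$. The closed loop is
\begin{equation}
\dot x=-Mx,\qquad M=L+BF.
\end{equation}
We say that $F$ \emph{hides} a subspace $\cW$ if $M\cW\subseteq\cW\subseteq\ker C$. It \emph{hides $r$ modes} if it hides a subspace of dimension $r$. Observability is blocked exactly when a nonzero subspace is hidden.

As in \cite{AR}, a \emph{separating cutset} $\Vc$ comes with a partition $\cV=\cV_1\cup\Vc\cup\cV_2$ in which $\cV_1\cap\cS=\emptyset$, $\cV_2\cap\cA=\emptyset$, and no edge joins $\cV_1$ and $\cV_2$. We fix one and write $\kappa=|\Vc|$. Strong connectivity gives $\kappa\ge1$. The choice $\Vc=\cS$, $\cV_2=\emptyset$ is always available.

A gain is \emph{regional} if its columns indexed by $\cV_2$ vanish. It is \emph{collocated} if $F=KB^T$ for some $K\in\R^{q\times q}$. The accessible set in \cite{AR} always contains $\cA$, so a collocated gain is admissible for every accessible set considered there.

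Let $\pi$ be the positive vector with $\pi^TL=0$ and $\pi^T\one=1$. Without control, all states converge to the consensus value $\pi^Tx(0)$. We seek to block observability under one of three requirements.

\begin{itemize}
\item[(R1)] \emph{Stability:} all eigenvalues of $M$ have positive real part.
\item[(R2)] \emph{Synchronization:} $M\one=0$, the eigenvalue $0$ is simple, and the others have positive real part.
\item[(R3)] \emph{Synchronization to the same value:} (R2) holds and $\pi^TM=0$.
\end{itemize}

We do not assume that $(L,B)$ is controllable or that $L$ is diagonalizable.

\section{Preliminaries}

Put $\Pi=\mathrm{diag}(\pi)$. On $\mathbb{C}^n$ we use the inner product $\ip{x}{z}=x^*\Pi z$, with norm and induced norm $\|\cdot\|_\pi$. The maximum norm and its induced norm are written $\|\cdot\|_\infty$, and the Euclidean ones $\|\cdot\|_2$. Define
\[
\cD(x)=\tfrac12\sum_{i,k}\pi_ia_{ik}|x_i-x_k|^2 ,
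\]
and let $\gamma$ be the minimum of $\cD(x)$ subject to $\|x\|_\pi=1$ and $\pi^Tx=0$. Since $\cD$ vanishes only on constant vectors, $\gamma>0$. For an undirected graph, $\gamma$ is the second smallest eigenvalue of $L$. We use the following standard facts.

\head{Proposition 1}
\emph{(i) If some vertex of a positively weighted digraph has a directed path to every other vertex, then its Laplacian has a simple eigenvalue $0$, and its other eigenvalues have positive real part \cite{RB}.}

\emph{(ii) $\mathrm{Re}\,\ip{x}{Lx}=\cD(x)$ for all $x\in\mathbb{C}^n$.}

\emph{(iii) Let $X$ be symmetric, and let $P$ be symmetric positive semidefinite of rank $r$. Let $\lambda_i$ and $\mu_i$ be the eigenvalues of $X$ and $X+P$ in increasing order. Then $\lambda_i\le\mu_i$ for all $i$, and $\mu_i\le\lambda_{i+r}$ for $i\le n-r$ \cite[Sec.~4.3]{HJ}.}
\medskip

Part (ii) follows by expanding $\cD$, because $\pi^TL=0$ gives $\sum_{i,k}\pi_ia_{ik}|x_k|^2=\sum_{i,k}\pi_ia_{ik}|x_i|^2$.

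\section{Main Results}

Section IV.A gives a collocated design for (R1), and Section IV.B gives designs for (R2) and (R3). Section IV.C shows what cannot be improved. Section IV.D treats regional feedback.

\subsection{Collocated Blocking with Stability}

We begin with the vectors to be hidden. For real $\lambda$, let $\cH(\lambda)$ be the space of $v\in\R^n$ such that
\begin{equation}\label{eq:H}
v_i=0\ \ (i\notin\cV_1),\qquad (Lv)_i=\lambda v_i\ \ (i\notin\cA).
\end{equation}
Also define the local degree
\[
d=\max_i\sum_{k:\ \{i,k\}\cap\cV_1\neq\emptyset}a_{ik}\ \le\ \max_iL_{ii}.
\]
Both $\cH(\lambda)$ and $d$ depend only on the edges incident to $\cV_1$.

\head{Lemma 1}
\emph{(i) $\dim\cH(\lambda)\ge q-\kappa$.}

\emph{(ii) If $v\in\cH(\lambda)$ and $Fv=B^T(\lambda I-L)v$, then $Mv=\lambda v$ and $Cv=0$.}

\emph{(iii) Every real $v$ supported on $\cV_1$ satisfies}
\begin{gather*}
\|Lv\|_\infty\le2d\|v\|_\infty,\\
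\|Lv\|_\pi^2\le2d\,\cD(v),\qquad \cD(v)\le2d\|v\|_\pi^2 .
\end{gather*}

\emph{(iv) If $\lambda>2d$ and $v\in\cH(\lambda)$, then $\|v\|_\infty=\|B^Tv\|_\infty$.}

\head{Proof}
(i) There are $|\cV_1|$ unknowns. The equations $(Lv)_i=\lambda v_i$ with $i\in\cV_2$ hold automatically, which leaves $|\cV_1|+\kappa-q$ equations.

(ii) The vector $(\lambda I-L)v$ is supported on $\cA$, so it equals $BB^T(\lambda I-L)v=BFv$. Also, $v$ vanishes on $\cS$.

(iii) In the sum $(Lv)_i=\sum_ka_{ik}(v_i-v_k)$, only terms with $\{i,k\}\cap\cV_1\ne\emptyset$ can be nonzero. This gives the first bound. The Cauchy--Schwarz inequality gives $(Lv)_i^2\le d\sum_ka_{ik}(v_i-v_k)^2$, and summing with weights $\pi_i$ gives the second. The third follows from $\cD(v)^2\le\|v\|_\pi^2\|Lv\|_\pi^2\le2d\|v\|_\pi^2\cD(v)$.

(iv) If $v\ne0$ and $i\notin\cA$, then $\lambda|v_i|=|(Lv)_i|\le2d\|v\|_\infty$, so $|v_i|<\|v\|_\infty$. \done

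Part (iv) is what makes collocated feedback possible: a sufficiently fast hidden mode is largest at an actuation node. The actuators can therefore reproduce the effect of their neighbors on this mode with a bounded gain.

\head{Algorithm 1}
\begin{enumerate}
\item Choose $\lambda>2d$ and an $r$-dimensional subspace $\cW\subseteq\cH(\lambda)$, with basis matrix $V\in\R^{n\times r}$.
\item Find $G\in\R^{q\times q}$ such that
\begin{equation}\label{eq:G}
GB^TV=B^TLV,\qquad\|G\|_\infty\le2d .
\end{equation}
This is one linear program for each row of $G$.
\item Set $K=\lambda I-G$ and $F=KB^T$.
\end{enumerate}

\head{Theorem 1}
\emph{Let $r\ge1$ and $q\ge\kappa+r$. For every $\lambda>2d$, Algorithm~1 can be carried out. Its collocated gain hides $r$ modes at $-\lambda$, satisfies (R1), and has $\|K\|_\infty\le\lambda+2d$. The same $K$ has these properties after any change of $\cV_2$ and of the edges not incident to $\cV_1$ that leaves the graph strongly connected.}

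\head{Proof}
Step 1 is possible by Lemma 1(i). Fix $i\in\cA$. By Lemma 1(iii) and (iv),
\[
|(Lv)_i|\le2d\|B^Tv\|_\infty\qquad(v\in\cW).
\]
Hence $B^Tv\mapsto(Lv)_i$ is a well-defined linear functional of norm at most $2d$ on the subspace $B^T\cW$ of $(\R^q,\|\cdot\|_\infty)$. By the Hahn--Banach theorem it extends to $\R^q$ with the same bound. The extension is a row vector whose entries have absolute sum at most $2d$. These rows form a matrix $G$ satisfying \eqref{eq:G}. Then $FV=B^T(\lambda I-L)V$, so $\cW$ is hidden by Lemma 1(ii).

Suppose now that $Mx=\mu x$ with $\mathrm{Re}\,\mu\le0$ and $\|x\|_\infty=1$. At any node $i$ with $|x_i|=1$,
\[
\mathrm{Re}\,\mu=\sum_ka_{ik}\big(1-\mathrm{Re}(\bar x_ix_k)\big)+\mathrm{Re}\big(\bar x_i(BFx)_i\big).
\]
Each term of the sum is nonnegative. The last term is zero if $i\notin\cA$, and is at least $\lambda-2d>0$ if $i\in\cA$. Therefore $i\notin\cA$, and $x_k=x_i$ whenever $a_{ik}>0$. Repeating this argument along edges shows, by strong connectivity, that every node has modulus one and lies outside $\cA$. This contradiction proves (R1).

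Finally, the algorithm uses only the edges incident to $\cV_1$, and the stability argument holds for every strongly connected graph. \done

Theorem 1 contains the existence claim of \cite[Thm.~6]{AR}, with $\kappa+1$ actuators and without controllability. Moreover, neither the cutset nor the unactuated part of $\cV_1$ has to be accessible. In particular, \emph{any} $m+1$ actuation nodes that share their own states can stably block \emph{any} given $m$ measurement nodes. We add five remarks.

\begin{enumerate}
\item To hide one vector $v\in\cH(\lambda)$, choose $j\in\cA$ with $|v_j|=\|v\|_\infty$. A solution of \eqref{eq:G} with a single nonzero column gives
\begin{equation}\label{eq:two}
u_i=-\lambda x_i+\frac{(Lv)_i}{v_j}\,x_j,\qquad i\in\cA .
\end{equation}
Each actuator needs only its own state and one broadcast state. The broadcast cannot be dropped in general. On an undirected path measured at an end, a diagonal $K$ leaves $M$ tridiagonal with nonzero off-diagonal entries, and hence observable.

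\item The constant in the condition $\lambda>2d$ is sharp. Take the undirected unit-weight path with $n\ge3$, $\cA=\{1,n\}$ and $\Vc=\cS=\{n\}$, so that $d=2$. Let $\lambda=2+2\cos\frac{\pi}{n-1}$, which tends to $2d$ as $n$ grows. (Inside trigonometric functions, $\pi$ is the usual constant.) The interior equations and $v_n=0$ force a hidden eigenvector to be a multiple of $v_i=(-1)^i\sin\frac{\pi(i-1)}{n-1}$. Then $B^Tv=0$, and for any collocated gain the first row of $Mv=\lambda v$ reads $v_2=0$, which is false.

\item In an undirected network, very slow modes can be hidden as well. Suppose $\cN=\cV\setminus\cA$ is nonempty, and let $0<\lambda<\lambda_{\min}(L_{\cN\cN})$. Take
\[
K=\lambda I-L_{\cA\cA}+L_{\cA\cN}(L_{\cN\cN}-\lambda I)^{-1}L_{\cN\cA}.
\]
Lemma 1(ii) applies to all of $\cH(\lambda)$. The Schur complement of the positive definite block $L_{\cN\cN}-\lambda I$ in $M-\lambda I$ is zero, so $M\succeq\lambda I$ and (R1) holds.

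\item Lemma 1 and Theorems 1--3 use only the absence of edges \emph{from} $\cV_1$ \emph{to} $\cV_2$. In a digraph this may allow a smaller $\kappa$.

\item Our proof does not rely on the time-scale argument in the March 2021 version of \cite{AR}. That argument takes the inverse of the accessible block of $M$ to tend to zero as the assigned poles grow. This step fails if some accessible node is unactuated, because the corresponding row of the block does not depend on the gain.
\end{enumerate}

\subsection{Collocated Blocking with Synchronization}

Under (R1) every state tends to zero, whereas the purpose of the network is usually agreement on a value determined by the initial states. We next modify Algorithm~1 so that it uses only differences between actuator states.

Let $\cN=\cV\setminus\cA$ and fix $c\in\Vc$. When $\lambda$ is not an eigenvalue of $L_{\cN\cN}$, there is a unique $E(\lambda)\in\R^{n\times q}$ such that $B^TE(\lambda)=I$ and the rows of $(\lambda I-L)E(\lambda)$ indexed by $\cN$ vanish. Put
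\begin{equation}\label{eq:theta}
\theta(\lambda)^T=\frac{e_c^TE(\lambda)}{e_c^TE(\lambda)\one}.
\end{equation}

\head{Lemma 2}
\emph{For all sufficiently large $\lambda$, the vector $\theta(\lambda)$ is defined and $\theta(\lambda)^TB^Tv=0$ for all $v\in\cH(\lambda)$. As $\lambda\to\infty$, it converges to a nonnegative vector $\theta_\infty$ with $\theta_\infty^T\one=1$.}

\head{Proof}
Let $\delta(i)$ be the length of a shortest directed path from $\cA$ to $i$, and put $h_i=(-\lambda)^{\delta(i)}e_i^TE(\lambda)$. For $i\in\cA$, $h_i$ is a coordinate row vector. For $i\in\cN$, the equation defining $E(\lambda)$ becomes
\[
\Big(1-\frac{L_{ii}}{\lambda}\Big)h_i=\sum_ka_{ik}(-\lambda)^{\delta(i)-1-\delta(k)}h_k .
\]
The exponent is nonpositive whenever $a_{ik}>0$. The coefficients of this system therefore converge to those of
\[
h_i=\sum_{k:\ \delta(k)=\delta(i)-1}a_{ik}h_k\qquad(i\in\cN).
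\]
The limiting system is unit triangular when the nodes are ordered by $\delta$, so the solutions converge too. By induction on $\delta$, the limit of each $h_i$ is nonnegative and nonzero. Since $\theta(\lambda)^T=h_c/(h_c\one)$, it is defined for large $\lambda$ and has a limit as stated. Finally, each $v\in\cH(\lambda)$ equals $E(\lambda)B^Tv$ and has $v_c=0$. \done

\head{Algorithm 2}
\begin{enumerate}
\item For a large $\lambda$, obtain $\cW$ and $G$ from Algorithm 1.
\item Set $K=(\lambda I-G)\big(I-\one\theta(\lambda)^T\big)$ and $F=KB^T$.
\end{enumerate}

\head{Theorem 2}
\emph{Let $r\ge1$ and $q\ge\kappa+r$. There is a $\lambda_0$, depending on the network, such that for every $\lambda>\lambda_0$ the collocated gain of Algorithm~2 hides $r$ modes at $-\lambda$ and satisfies (R2).}

\head{Proof}
By Lemma 2, the gain agrees on $\cW$ with that of Algorithm~1, so $\cW$ is hidden. Also $K\one=0$, so $M\one=0$. It remains to locate the other eigenvalues. We use a two-time-scale decomposition \cite{KKO}, with the estimates written out.

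Let the columns of $U$ be a basis of $\ker\theta_\infty^T$. Write $B^Tx=\alpha\one+U\beta$, so that $\alpha=\theta_\infty^TB^Tx$, and put $\xi=(\alpha,x_\cN)$. The coordinates $(\xi,\beta)$ do not depend on $\lambda$. Since $\|G\|_\infty\le2d$, Lemma~2 gives $KU/\lambda\to U$, uniformly over the choices of $G$. Together with $K\one=0$, this shows that in these coordinates
\[
M=\begin{bmatrix}L_0&J_{12}+\lambda\Delta_1\\ J_{21}&J_{22}+\lambda(I+\Delta_2)\end{bmatrix}.
\]
Here $L_0,J_{12},J_{21},J_{22}$ are the constant blocks of $L$, and $\Delta_1,\Delta_2\to0$ as $\lambda\to\infty$.

The first entry of $L_0\xi$ is
\[
\sum_{i\in\cA}\sum_{k\in\cN}(\theta_\infty)_i\,a_{ik}(\alpha-x_k),
\]
and its entry at $i\in\cN$ is
\[
\sum_{k\in\cA}a_{ik}(x_i-\alpha)+\sum_{k\in\cN}a_{ik}(x_i-x_k).
\]
Because $\theta_\infty\ge0$, the matrix $L_0$ is the Laplacian of a digraph in which $\cA$ is merged into one vertex. That vertex has a path to every other vertex, so Proposition 1(i) applies. Fix $\varepsilon>0$ smaller than the real parts of all nonzero eigenvalues of $L_0$.

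Let $T(s)=(\lambda-s)I+J_{22}+\lambda\Delta_2$. On the half-plane $\mathrm{Re}\,s\le\varepsilon$ we have $|\lambda-s|\ge\lambda-\varepsilon$. So for large $\lambda$, $T(s)$ is invertible there and $\|T(s)^{-1}\|_2\le2/\lambda$. Hence
\begin{gather*}
\det(M-sI)=\det T(s)\,\det\big(L_0-sI-R(s)\big),\\
R(s)=(J_{12}+\lambda\Delta_1)T(s)^{-1}J_{21},
\end{gather*}
and $R\to0$ uniformly on the half-plane. Once $\|R\|_2\le1$ there, every eigenvalue of $M$ in the half-plane has $|s|\le\|L_0\|_2+1$. On the set $\{\mathrm{Re}\,s\le\varepsilon,\ |s|\le\|L_0\|_2+2\}$, the function $\det(L_0-sI)$ has exactly one zero, which is simple and interior. By Rouch\'e's theorem, for large $\lambda$ the matrix $M$ has exactly one eigenvalue with real part at most $\varepsilon$, counting multiplicity. That eigenvalue is $0$. \done

Algorithm 2 may change the consensus value, and its gain may be large. One additional actuator removes both drawbacks. The next design also retains other prescribed open-loop modes if more actuators are available.

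\head{Algorithm 3}
\begin{enumerate}
\item Choose $Y\in\R^{n\times\ell}$ of full column rank, with $\pi$ in its range and $Y^TL=\Lambda Y^T$ for some $\Lambda$. The basic choice is $\ell=1$, $Y=\pi$.
\item Choose $\lambda>2d$ and an $r$-dimensional subspace $\cW$ of $\cH(\lambda)\cap\ker Y^T$, with basis matrix $V$.
\item Put $Z=(\lambda I-L)V$ and
\begin{equation}\label{eq:P}
P=Z\,(Z^T\Pi V)^{-1}Z^T\Pi .
\end{equation}
\item Set $K=B^TPB$ and $F=KB^T$.
\end{enumerate}

For an undirected graph and $r=1$, the matrix $L+P$ is the symmetric rank-one secant update of $L$, familiar from optimization \cite{NW}. It is useful here because the residual $Z$ is supported on the actuation nodes.

\head{Theorem 3}
\emph{Let $Y$ be as in Step 1, let $r\ge1$, and let $q\ge\kappa+\ell+r$. For every $\lambda>2d$, Algorithm~3 can be carried out, and its collocated gain hides $r$ modes at $-\lambda$ and satisfies (R3). Moreover:}

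\emph{(i) $Y^Tx(t)$ is the same as in the open loop for every initial state, and the eigenvalues of $\Lambda$ are retained.}

\emph{(ii) $\|BF\|_\pi\le\lambda$.}

\emph{(iii) With $x_\infty=(\pi^Tx(0))\one$, for all $t\ge0$,}
\[
\|x(t)-x_\infty\|_\pi\le e^{-\gamma t}\|x(0)-x_\infty\|_\pi .
\]

\emph{(iv) If the graph is undirected, then $M$ is symmetric. The increasingly ordered eigenvalues $\lambda_i$ of $L$ and $\mu_i$ of $M$ satisfy $\lambda_i\le\mu_i$ for all $i$, and $\mu_i\le\lambda_{i+r}$ for $i\le n-r$.}

\head{Proof}
Step 2 is possible by Lemma 1(i). For nonzero $v\in\cW$, Lemma 1(iii) gives
\begin{equation}\label{eq:pos}
\ip{(\lambda I-L)v}{v}=\lambda\|v\|_\pi^2-\cD(v)>0 .
\end{equation}
Thus $Z^T\Pi V$ has positive definite symmetric part and is invertible. The rows of $Z$ outside $\cA$ vanish and $\Pi$ is diagonal, so $P=BKB^T$ and $M=L+P$. Since $PV=Z$, we have $MV=\lambda V$, and $\cW$ is hidden.

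Next, $Y^TZ=(\lambda I-\Lambda)Y^TV=0$. Hence $Y^TM=\Lambda Y^T$, which proves (i). In particular $\pi^TZ=0$. This gives $\pi^TM=0$ and, because $\Pi\one=\pi$, also $M\one=0$.

Given $x\in\R^n$, let $v=V(Z^T\Pi V)^{-1}Z^T\Pi x\in\cW$. Then $Px=(\lambda I-L)v$ and $Z^T\Pi(x-v)=0$. Since $Px$ is in the range of $Z$,
\[
\ip{Px}{x}=\ip{Px}{v}=\lambda\|v\|_\pi^2-\cD(v).
\]
Lemma 1(iii) gives $\|Lv\|_\pi^2\le\lambda\cD(v)$, so
\begin{align*}
\|Px\|_\pi^2&=\lambda^2\|v\|_\pi^2-2\lambda\cD(v)+\|Lv\|_\pi^2\\
&\le\lambda\ip{Px}{x}.
\end{align*}
This shows that $\ip{Px}{x}\ge0$, and it proves (ii) by the Cauchy--Schwarz inequality.

The error $w=x-x_\infty$ satisfies $\dot w=-Mw$ and $\pi^Tw=0$. Therefore
\[
\tfrac12\tfrac{d}{dt}\|w\|_\pi^2=-\cD(w)-\ip{Pw}{w}\le-\gamma\|w\|_\pi^2 .
\]
This proves (iii), and with it (R3).

For an undirected graph, $\Pi=I/n$ and
\[
P=Z\big(V^T(\lambda I-L)V\big)^{-1}Z^T .
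\]
By \eqref{eq:pos} this matrix is symmetric positive semidefinite of rank $r$. Proposition 1(iii) gives (iv). \done

Taking $\ell=r=1$, we see that $\kappa+2$ actuators block observability without changing the consensus value. In an undirected network, (iv) shows that the convergence rate does not decrease. In a directed network the guaranteed rate is $\gamma$, which can be smaller than the asymptotic open-loop rate, and the design requires knowledge of $\pi$ on $\cV_1\cup\Vc$.

\subsection{Limits on Actuation and on Eigenvalue Retention}

Reading the entire state would not lower the worst-case number of actuators.

\head{Theorem 4}
\emph{For all $q\ge\kappa\ge1$, there is an undirected network with $q$ actuation nodes and smallest separating cutset of size $\kappa$, with $(L,B)$ controllable, such that:}

\emph{(i) every state feedback hides at most $q-\kappa$ modes;}

\emph{(ii) every state feedback satisfying (R3) hides at most $\max\{q-\kappa-1,0\}$ modes.}

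\head{Proof}
Let the measurement nodes $s_1,\dots,s_\kappa$ form a path. For $j=1,\dots,q$, attach actuation node $j$ as a leaf to $s_{\min\{j,\kappa\}}$ by an edge of weight $j$. The columns of $[B\ \ LB]$ span $\R^n$, so the pair is controllable. Every separating cutset meets each of the $\kappa$ disjoint edges $\{j,s_j\}$, $j\le\kappa$. Hence $\cS$ is a smallest one.

Since $CB=0$, a hidden vector $x$ satisfies $Cx=0$ and $CLx=CMx=0$. Thus $x$ vanishes on $\cS$ and at the leaves $j<\kappa$, and $\sum_{j=\kappa}^qjx_j=0$. These conditions define a space of dimension $q-\kappa$, which proves (i).

Under (R3), the trajectory starting at $x$ tends to $(\pi^Tx)\one$. Its output is zero, so $\pi^Tx=0$, that is, $\sum_{j=\kappa}^qx_j=0$. When $q>\kappa$, this equation is independent of the previous ones. This proves (ii). \done

So the worst-case number of actuators needed to hide $r$ modes is exactly $\kappa+r$ under (R1) or (R2), and exactly $\kappa+r+1$ under (R3). These numbers are the same for collocated, regional and full-state feedback.

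Information does matter for retaining eigenvalues. The full-state designs of \cite{AR} retain all of them, whereas the regional designs there do not. The next theorem shows that this loss is unavoidable. Its proof is in the spirit of Hochstadt's theorem that the spectrum and half of a Jacobi matrix determine the other half \cite{Hochstadt}.

\head{Theorem 5}
\emph{Suppose that the graph is undirected, that $\Vc=\cS=\{c\}$, and that $(C,L)$ is observable. If a regional gain blocks observability, then $L$ and $M$ have at most $2|\cV_1|$ eigenvalues in common, counting multiplicity.}

\head{Proof}
The matrices $M$ and $L$ differ only in the principal block indexed by $\cV_1\cup\{c\}$. Let $\chi$, $p$ and $g$ be the characteristic polynomials of $M$, of this block of $M$, and of $M_{\cV_1\cV_1}$. Let $\chi_0$, $p_0$ and $g_0$ be the corresponding polynomials for $L$. Define the polynomials
\begin{align*}
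f(s)&=\det(sI-L_{\cV_2\cV_2}),\\
b(s)&=f(s)\,L_{c\cV_2}(sI-L_{\cV_2\cV_2})^{-1}L_{\cV_2c},
\end{align*}
with $f=1$ and $b=0$ if $\cV_2$ is empty. A Schur complement gives $\chi=fp-bg$ and $\chi_0=fp_0-bg_0$. Hence
\begin{equation}\label{eq:poly}
g_0\chi-g\chi_0=f\,(g_0p-gp_0).
\end{equation}
By Cramer's rule, $e_c^T(sI-M)^{-1}e_c=fg/\chi$, and likewise for $L$. Since $L$ is symmetric and observable from $c$, the realization $(L,e_c,e_c^T)$ is minimal. So $fg_0$ and $\chi_0$ are coprime.

If $g_0p=gp_0$, then \eqref{eq:poly} gives $fg/\chi=fg_0/\chi_0$. This function has McMillan degree $n$, so $(C,M)$ is observable, contrary to assumption. Thus $g_0p-gp_0$ is nonzero. It is the difference of two monic polynomials of degree $2|\cV_1|+1$, so its degree is at most $2|\cV_1|$. The greatest common divisor of $\chi$ and $\chi_0$ is coprime to $f$, so by \eqref{eq:poly} it divides $g_0p-gp_0$. \done

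For example, take the undirected unit-weight path with $\cA=\cV_1=\{1,\dots,q\}$ and $c=q+1$, where $n$ is a power of two. The eigenvalues are simple, and the eigenvector entries $\cos\frac{\pi j(2i-1)}{2n}$, $0\le j<n$, never vanish. So the path is observable from $c$; see also \cite{PN}. However large $n$ is, a blocking collocated gain retains at most $2q$ eigenvalues. Retaining $\ell$ eigenvalues therefore requires at least $\ell/2$ actuators here, while Theorem~3 uses $\ell+2$. The linear dependence on $\ell$ in that theorem is necessary.

\subsection{Regional Feedback with Arbitrary Stable Hidden Dynamics}

When the states in $\cV_1\cup\Vc$ are accessible, the restriction on $\lambda$ disappears. In fact, any stable hidden dynamics supported on $\cV_1$ can be transferred from a full-state gain to a regional one.

\head{Theorem 6}
\emph{Let $\cW\ne\{0\}$ be a subspace of vectors supported on $\cV_1$, with basis matrix $V$. Let $F_0$ be any gain such that $M_0=L+BF_0$ maps $\cW$ into itself and the eigenvalues of $M_0|_\cW$ have positive real part. Then}
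\begin{equation}\label{eq:reg}
F=F_0Q,\qquad Q=V(V^T\Pi LV)^{-1}V^T\Pi L,
\end{equation}
\emph{is a regional gain that agrees with $F_0$ on $\cW$ and satisfies (R2). The eigenvalues of $M$ other than $0$ and those of $M_0|_\cW$ have real part at least $\gamma$. If $\pi^TV=0$, then (R3) holds. There is also a regional gain that agrees with $F_0$ on $\cW$ and satisfies (R1).}

\head{Proof}
A nonzero $v\in\cW$ vanishes on $\Vc$, so it is not constant and $\ip{v}{Lv}=\cD(v)>0$. Thus $Q$ is defined. It is a projector onto $\cW$, and $Q\one=0$. Its columns indexed by $\cV_2$ vanish because $L_{\cV_1\cV_2}=0$. Hence $F$ is regional, $M=M_0$ on $\cW$, and $M=L$ on $\ker Q$.

The subspace $\cW\oplus\mathrm{span}\{\one\}$ is invariant under $M$. It carries the eigenvalues of $M_0|_\cW$ and one eigenvalue $0$. Let $\mu$ be an eigenvalue of the map induced on the quotient. Over $\mathbb{C}$, we can represent its eigenvector by a nonzero $x\in\ker Q$ with $\pi^Tx=0$. Then
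\[
Lx-\mu x\in\cW\oplus\mathrm{span}\{\one\}.
\]
The vector $Lx$ is orthogonal to $\cW$ because $Qx=0$, and to $\one$ because $\pi^TL=0$. Taking the inner product with $Lx$ gives $\|Lx\|_\pi^2=\mu\ip{Lx}{x}$, where $\mathrm{Re}\,\ip{Lx}{x}=\cD(x)>0$. Consequently
\[
\mathrm{Re}\,\mu=\frac{\|Lx\|_\pi^2\,\cD(x)}{|\ip{Lx}{x}|^2}\ge\frac{\cD(x)}{\|x\|_\pi^2}\ge\gamma .
\]
This proves (R2) and the eigenvalue bound. If $\pi^TV=0$, then $\pi^TM$ vanishes on both $\cW$ and $\ker Q$, which gives (R3).

For (R1), let $\eta^TM=0$ with $\eta^T\one=1$. If $B^T\eta$ were zero, then $\eta^TL=0$ and so $\eta=\pi$, contradicting $B^T\pi\ne0$. Choose $c\in\Vc$ and replace $F$ by $F+\varepsilon B^T\eta\,e_c^T$. This gain is regional and is unchanged on $\cW$. The simple eigenvalue $0$ moves to $\varepsilon\|B^T\eta\|_2^2+O(\varepsilon^2)$, so (R1) holds for small $\varepsilon>0$. \done

The theorem has two consequences. First, take any $\lambda>0$, any nonzero $\cW\subseteq\cH(\lambda)$, and $F_0=B^T(\lambda I-L)$. By Lemma~1, regional feedback hides $r$ modes at $-\lambda$ using $\kappa+r$ actuators under (R1) or (R2), and using $\kappa+r+1$ under (R3).

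Second, suppose that some full-state gain $F_0$ hides a nonzero subspace $\cW$ supported on $\cV_1$ and satisfies one of (R1)--(R3). Since $\one\notin\cW$, the eigenvalues of $M_0|_\cW$ have positive real part. Under (R3) we also have $\pi^T\cW=\pi^TM_0\cW=\{0\}$. Hence a regional gain hides the same subspace, with the same hidden dynamics, under the same requirement. This holds for each individual network and any number of actuators.

\section{Numerical Examples}

Both examples use a network in which three undirected unit-weight paths meet at node $7$:
\[
1-7,\qquad 2-4-7,\qquad 3-6-5-7 .
\]
Node $7$ also belongs to an arbitrary strongly connected weighted digraph, disjoint from $\{1,\dots,6\}$, which contains all the measurement nodes. We take $\cV_1=\{1,\dots,6\}$ and $\Vc=\{7\}$. Then $\kappa=1$ and $d=3$, and we choose $\lambda=7$.

\head{Example 1}
Let $\cA=\{1,2\}$. The vector with entries $(1,5,0,-1,0,0)$ on $\cV_1$ and zeros elsewhere lies in $\cH(7)$. It has $(Lv)_1=1$ and $(Lv)_2=6$, so \eqref{eq:two} gives
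\[
u_1=-7x_1+\tfrac15x_2,\qquad u_2=-\tfrac{29}{5}x_2 .
\]
By Theorem 1, this law hides $v$ and stabilizes the network, whatever digraph is attached at node $7$. Theorem~6 of \cite{AR} does not apply when only nodes $1$ and $2$ are accessible, since both have inaccessible neighbors.

\head{Example 2}
Let $\cA=\{1,2,3\}$. The first six equations of $\pi^TL=0$ show that $\pi$ is constant on nodes $1,\dots,7$. The vector with entries
\[
(-24,\,-95,\,120,\,19,\,5,\,-25)
\]
on $\cV_1$ and zeros elsewhere lies in $\cH(7)$, and its entries sum to zero. Algorithm~3 with $Y=\pi$ gives
\[
K=\frac{zz^T}{139201},\qquad z=(-144,\,-551,\,695)^T,
\]
and $\|K\|_2\approx5.80$. By Theorem 3, this gain hides $v$ and retains the consensus value, again for every attached digraph.

\section{Conclusions and Future Work}

In a strongly connected synchronization network, the states of the actuation nodes are enough to block observability while guaranteeing stability or synchronization. This can be done with the number of actuators that full-state feedback needs in the worst case: $\kappa+1$, or $\kappa+2$ if the consensus value must be retained. Additional measurements give more freedom in the hidden dynamics, and they are in general necessary for retaining the whole spectrum with a static gain.

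We leave open the exact set of decay rates that collocated feedback can stably hide in a given network, the smallest gain for which (R2) is achievable with $\kappa+1$ actuators, and the factor of two between the upper and lower bounds on the cost of retaining eigenvalues.

\end{document}
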